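\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\E}{\mathbf E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\KL}{D_{KL}}
\newcommand{\En}{\mathcal E_n}
\newcommand{\cR}{\mathcal R}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\cD}{\mathcal D}
\newcommand{\cI}{\mathcal I}
\newcommand{\cN}{\mathcal N}
\newcommand{\kk}{\mathsf k}

\begin{document}

\title{\bf The Phase Diagram of Mean-Field Variational Inference for Covariate-Assisted Network Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The covariate-assisted latent space model of Zhao and Niu (2025) is fitted by mean-field variational inference with a tangent bound on the likelihood, but its guarantees concern the exact fractional posterior. We determine the error of the global variational optimum, for fixed latent dimension $d$, bounded latent positions and bounded variational means. Let $s\ge1$ count relevant covariates and mismatched nodes. On our scale the known posterior rate is $s\log(np)$ and the rate without covariates is $n$. Suppose that the edge density is $n^{-r}$ with $0<r<1$, there are $p=n^\nu$ covariates with well-spread entries, the positions are nondegenerate, and $s$ is polynomially smaller than $n$. For likelihood power $\alpha\le1$, put $\omega=(d+1)r/(2\alpha-1)$, or $\omega=\infty$ if $\alpha\le1/2$. If $\nu<1+\omega$, the error is $O(s\log n)+n^{1-\omega+o(1)}$, and the second term is attained whenever it is polynomially larger than the first. If $\nu>1+\omega$ and half of the covariates are Gaussian noise, the error jumps to order $n$. For $\alpha>1/2$, any polynomial gain from the covariates is due to the looseness of the tangent bound: with the exact expected log-likelihood the error is $n^{1+o(1)}$. Finally, every $\alpha<1/2$ attains the posterior rate for any polynomially bounded design, provided that the density is below a constant and the expected number of edges exceeds a large multiple of $s\log(np)$.
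\end{abstract}

\section{Introduction}

Node covariates can sharpen the estimation of a network's latent structure \citep{binkiewicz,zhangxuzhu}. They can also mislead, because most of them may be irrelevant and some nodes may not behave as their covariates suggest. Recent work selects covariates in joint latent space models \citep{crenshaw}. \citet{zhaoniu} address both problems by placing two layers of horseshoe priors \citep{carvalho} on the model of \citet{hoff}. One layer shrinks the covariate coefficients, and the other shrinks each latent position toward its covariate prediction. With $s_b$ relevant covariates and $s_x$ mismatched nodes, they show that the fractional posterior has an error corresponding to
\[
\En=(1+s_x+s_b)\log(np)
\]
parameters. Estimation from the network alone pays for order $n$ parameters \citep{ma}.

That posterior is not the object they compute. Their coordinate ascent algorithm factorizes over all parameters, uses the auxiliary variables of \citet{neville} for the horseshoe scales, and replaces the likelihood by the tangent bound of \citet{jaakkola}. We ask whether the gain from the covariates survives these approximations.

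Existing theory does not decide this. The general bounds of \citet{alquier}, \citet{yang} and \citet{zhanggao} contain the divergence of a variational distribution from the prior, as do their applications to latent space models \citep{liuchen,zhaostructured}. Here each of the $n+p$ local scales is dependent on its auxiliary variable under the prior and independent of it under the approximation. The divergence is therefore at least $c(n+p)$ throughout the family, which already exceeds the rate to be explained. Guarantees for sparse regression use spike-and-slab priors \citep{ray}, or a Student prior with a tuned, polynomially small scale and a family that retains the dependence between coefficient and scale \citep{bai}. \citet{ghosh} analyze the tangent bound for logistic regression with a fixed Gaussian prior. In the other direction, \citet{neville} document poor approximation of the horseshoe by mean-field methods, and \citet{harvey} show that learning hyperparameters through an evidence lower bound can overfit in Gaussian regression. None of these works gives the rate of the procedure considered here.

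We find three phases. Suppose the edge density is $\rho=n^{-r+o(1)}$ with $0<r<1$, let $p=n^{\nu+o(1)}$, and raise the likelihood to a power $\alpha\in(0,1]$. Define
\begin{equation}\label{eq:omega}
\omega=\frac{(d+1)r}{2\alpha-1}\quad\text{if }\alpha>\tfrac12,\qquad \omega=\infty\quad\text{if }\alpha\le\tfrac12 .
\end{equation}
For bounded, nondegenerate positions, well-spread covariates, bounded variational means and $\En=o(n)$, the error of the variational optimum is
\[
\begin{cases}
O(\En), & \text{if }\nu<1+\omega\text{ and }\En\ge n^{1-\omega+c},\\
n^{1-\omega+o(1)}, & \text{if }\nu<1+\omega\text{ and }\En\le n^{1-\omega-c},\\
\text{of order }n, & \text{if }\nu>1+\omega\text{ and half of the covariates are Gaussian noise},
\end{cases}
\]
where $c>0$ is any constant.

For methodology, the result shows that two approximation errors work against each other. The factorization charges too little for fitting noise. The tangent bound overstates the curvature of a sparse likelihood, and so charges too much. We prove that removing the second error makes the estimator polynomially worse whenever $\alpha>1/2$ and $\En$ is polynomially smaller than $n$. We also prove that $\alpha<1/2$ is a safe choice in sparse networks, including those of vanishing average degree, with no eigenvalue condition on the design.

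For theory, the main step is an exact reduction of the objective that removes the term of order $n+p$. It is in the spirit of the correspondence between variational Bayes and penalized type-II likelihood \citep{palmer}. The upper bound in the phase diagram combines this reduction with the coding and random rounding arguments of \citet{barroncover} and \citet{barronetal}. The result for $\alpha<1/2$ applies a PAC-Bayes inequality \citep{catoni,bpy} to an auxiliary prior of finite variance in place of the horseshoe.

Section~\ref{sec:model} describes the model and the objective. Section~\ref{sec:theory} states the results, and Section~\ref{sec:disc} discusses their limits. The proofs are in the Appendix.

\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, and $\log_+=\max(\log,0)$. For symmetric matrices, $\langle W,H\rangle=\sum_{i<j}W_{ij}H_{ij}$. Positive constants $c,C$ may change from line to line. They depend only on $\alpha$, $d$ and the fixed constants in the statement at hand. Throughout, $n$ is sufficiently large.

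\section{Covariate-Assisted Latent Space Model}\label{sec:model}

\subsection{Model and prior}

We observe covariates $Z=(z_{ij})\in\mathbb R^{n\times p}$, with rows $z_i'$ and columns $z_{\cdot j}$, and a symmetric adjacency matrix $Y$ with zero diagonal. Let $g(y)=\log(1+e^y)$. The edges are independent, with
\[
Y_{ij}\sim\mathrm{Bernoulli}\{g'(\eta^*_{ij})\}\quad(i<j),\qquad \eta^*_{ij}=\beta^*+x_i^{*\prime}x_j^*,\qquad x_i^*=B^{*\prime}z_i+u_i^*\in\mathbb R^d .
\]
At most $s_b$ rows $b_j^*$ of $B^*$ are nonzero, and at most $s_x$ of the $u_i^*$ are nonzero. Node $i$ is \emph{matched} if $u_i^*=0$. We put $\rho=e^{\beta^*}$ and write the log-likelihood as $\ell(\eta)=\sum_{i<j}\{Y_{ij}\eta_{ij}-g(\eta_{ij})\}$.

The prior of \citet{zhaoniu} is
\[
\beta\sim\cN(0,\log n),\qquad b_j\sim\cN(0,\lambda_{b_j}^2\tau_b^2I_d),\qquad x_i\sim\cN(B'z_i,\lambda_{x_i}^2\tau_x^2I_d),
\]
with independent standard half-Cauchy scales. Every local or global scale $\lambda$ is represented as $\lambda^2\mid v\sim\mathrm{IG}(1/2,1/v)$ with $v\sim\mathrm{IG}(1/2,1)$.

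\subsection{Variational objective}

A variational distribution $q$ has separate factors for $\beta$, each $x_i$, each $b_j$, each scale and each auxiliary variable. The evidence lower bound (ELBO) uses $\alpha$ times the tangent minorant of $\ell$. The updates printed by \citet{zhaoniu} correspond to $\alpha=1$.

Denote the means and covariances of $\beta$, $x_i$ and $b_j$ under $q$ by $(\mu_\beta,v_\beta)$, $(\mu_i,\Sigma_i)$ and $(m_j,S_j)$. Let $M$ have rows $m_j'$, and set
\begin{gather*}
u_i=\mu_i-M'z_i,\qquad \bar\eta_{ij}=\mu_\beta+\mu_i'\mu_j,\\
V_{ij}=\Var_q(\beta+x_i'x_j)=v_\beta+\mu_j'\Sigma_i\mu_j+\mu_i'\Sigma_j\mu_i+\tr(\Sigma_i\Sigma_j)\quad(i\ne j),\\
\kappa_x=\frac1{\E_q\tau_x^{-2}},\qquad \gamma_i=\frac{\kappa_x}{\E_q\lambda_{x_i}^{-2}},\qquad
\kappa_b=\frac1{\E_q\tau_b^{-2}},\qquad \delta_j=\frac{\kappa_b}{\E_q\lambda_{b_j}^{-2}}.
\end{gather*}
We also need three functions:
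\[
f(y)=\log\{2\cosh(\sqrt y/2)\},\quad \psi(y)=\log\frac{1+y}{2\sqrt y},\quad
\kk(u,\Sigma,\gamma)=\KL\{\cN(u,\Sigma)\,\|\,\cN(0,\gamma I_d)\}.
\]
Note that $\psi(1)=0$ and $\max\{0,\frac12|\log y|-\log2\}\le\psi(y)\le\frac12|\log y|$.

\begin{proposition}[Reduced objective]\label{prop:red}
Fix the means, the covariances and $\kappa_x,\kappa_b,\gamma_i,\delta_j$. Minimize the negative ELBO over all remaining features of $q$ and over the tangent parameters. The optimal factors for $\beta,x_i,b_j$ are Gaussian, and up to an additive term free of $q$ the minimum is
\begin{equation}\label{eq:F}
F(q)=\alpha\{\ell(\eta^*)-\ell(\bar\eta)\}+\alpha J+Q .
\end{equation}
Here $J=\sum_{i<j}J_{ij}$ with $J_{ij}=f(\bar\eta_{ij}^2+V_{ij})-f(\bar\eta_{ij}^2)$, and
\begin{align*}
Q={}&\KL\{q(\beta)\|\cN(0,\log n)\}+\psi(\kappa_x)+\psi(\kappa_b)+\sum_{i,j}\frac{z_{ij}^2\tr S_j}{2\gamma_i}\\
&+\sum_{i=1}^n\{\kk(u_i,\Sigma_i,\gamma_i)+\psi(\gamma_i/\kappa_x)\}+\sum_{j=1}^p\{\kk(m_j,S_j,\delta_j)+\psi(\delta_j/\kappa_b)\}.
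\end{align*}
\end{proposition}

We identify $q$ with these parameters from now on. The \emph{exact-likelihood objective} is \eqref{eq:F} with $J_{ij}$ replaced by $J^{\rm ex}_{ij}=\E_qg(\beta+x_i'x_j)-g(\bar\eta_{ij})$, for Gaussian factors. It satisfies $0\le J_{ij}^{\rm ex}\le J_{ij}$.

\section{Theoretical Results}\label{sec:theory}

Theorem~\ref{thm:phase} gives the phase diagram. Theorem~\ref{thm:exact} identifies the role of the tangent bound, and Theorem~\ref{thm:safe} treats $\alpha<1/2$ under much weaker conditions. We use the following assumptions.

\begin{assumption}[Bounded parameters]\label{as:bound}
The dimension $d$ is fixed and $n^{-2}\le\rho\le1$. For a constant $R\ge1$, we have $\|x_i^*\|\le R$, $\|b_j^*\|\le(np)^R$ and $|z_{ij}|\le(np)^R$. The variational family is restricted to $\|\mu_i\|\le2R$ and $\|m_j\|\le2(np)^R$.
\end{assumption}

\begin{assumption}[Polynomial scaling and nondegeneracy]\label{as:scale}
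For constants $0\le r<1$ and $\nu\ge0$, we have $\rho=n^{-r+o(1)}$ and $p=n^{\nu+o(1)}$. The centered empirical covariance matrix of $x_1^*,\dots,x_n^*$ has smallest eigenvalue at least a constant $c_0\in(0,1/2]$.
\end{assumption}

\begin{assumption}[Well-spread covariates]\label{as:design}
All $|z_{ij}|\le\log n$, and each column of $Z$ has at least $c_0n$ entries with $|z_{ij}|\ge c_0$.
\end{assumption}

The restriction on the variational means plays the role of the projection assumption in \citet{zhaoniu}. The global scales are left unrestricted. Assumption~\ref{as:design} allows arbitrary collinearity. It holds for $\pm1$ covariates and, with probability tending to one, for polynomially many standard Gaussian columns.

Let $\hat q$ be any member of the family with
\[
F(\hat q)\le\inf_qF(q)+\En .
\]
All statements hold simultaneously for every such $\hat q$. With $H=\bar\eta-\eta^*\in\mathbb R^{n\times n}$ evaluated at $\hat q$, we measure the error by
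\[
\cR=\rho\|H\|_F^2,\qquad \cK=\E_{\hat q}\KL(P_{\beta^*,X^*}\,\|\,P_{\beta,X}).
\]
The first quantity concerns the point estimate, and the second concerns the whole variational distribution. The mean squared error of the log-odds is $\cR/(n^2\rho)$. The rate of \citet{zhaoniu} for the exact fractional posterior corresponds to $\cR\lesssim\En$.

\begin{theorem}[Phase diagram]\label{thm:phase}
Suppose Assumptions~\ref{as:bound}--\ref{as:design} hold with $r>0$, and that $\En\le n$. Let $\alpha\in(0,1]$, define $\omega$ by \eqref{eq:omega}, and fix $\epsilon>0$. Each of the following holds with probability tending to one.
\begin{enumerate}
\item[(a)] If $\nu<1+\omega$, then $\cR+\cK\le C\En+n^{1-\omega+\epsilon}$.
\item[(b)] If $\En\le n^{1-\omega-c_1}$ for a constant $c_1>0$, then $\cR\ge n^{1-\omega-\epsilon}$.
\item[(c)] Suppose $\nu>1+\omega$ and $\En=o(n)$. Suppose also that at least $p/2$ columns with $b_j^*=0$ have independent $\cN(0,1)$ entries, independent of $Y$, while $X^*$ and the other columns are fixed. Then $cn\le\cR\le Cn$.
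\end{enumerate}
\end{theorem}

Part (b) is not a worst-case statement. It applies to every truth and design covered by the assumptions, even when all nodes are matched and a bounded number of covariates determines their positions exactly.

The following calculation explains the exponent; the Appendix makes it rigorous. Ignore logarithmic factors, and suppose $k$ matched nodes are moved so as to fit noise. The best $k$ nodes each gain $\log(n/k)$ in log-likelihood, with squared displacement $1/(n\rho)$. The tangent bound has curvature of order one, although the likelihood has curvature $\rho$. The other nodes therefore pay $n^2\kappa_x$ in total, which permits $\kappa_x\approx k/n^2$. Each moved node then pays $\frac12\log\{n/(\rho k)\}$ through $\psi$ and $\frac d2\log(1/\rho)$ through $\kk$. The move is profitable when
\[
(2\alpha-1)\log(n/k)>(d+1)\log(1/\rho),
\]
that is, when $k<n^{1-\omega}$. The index cost $\log(n/k)$ is paid only by half, so the usual Bayesian multiplicity correction \citep{scott} is incomplete. For $k$ irrelevant covariates the condition becomes
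\[
(2\alpha-1)\log(p/k)>(d+1)\log\{n/(\rho k)\}.
\]
This is easiest to satisfy at $k\approx n$, which accounts for the jump in (c).

\begin{corollary}[Critical likelihood power]\label{cor:crit}
In the setting of Theorem~\ref{thm:phase}, let $\En=n^{\sigma+o(1)}$ with $\sigma<1$, and let the design be as in (c). Put
\[
\alpha_c=\frac12+\frac{(d+1)r}{2\max(1-\sigma,\ \nu-1)} .
\]
With probability tending to one, $\cR+\cK\le C\En$ if $\alpha<\alpha_c$, and $\cR\ge n^c\En$ if $\alpha>\alpha_c$.
\end{corollary}

This follows from Theorem~\ref{thm:phase} because $\alpha<\alpha_c$ is equivalent to $\omega>\max(1-\sigma,\nu-1)$. For an example, take $\alpha=1$, $d=2$, $p\le n$ and bounded $s_x+s_b$. The posterior rate is attained when $r>1/3$. When $r<1/3$, the mean squared error is $n^{-1-2r+o(1)}$, so in this range a denser network gives a \emph{worse} estimate.

\begin{theorem}[Failure without a polynomially loose bound]\label{thm:exact}
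Suppose Assumptions~\ref{as:bound} and~\ref{as:scale} hold, $\alpha\in(1/2,1]$, and $\En\le n^{1-c_1}$ for a constant $c_1>0$. Suppose either that $r=0$, or that $\hat q$ is defined by the exact-likelihood objective. Then for every $\epsilon>0$, with probability tending to one, $n^{1-\epsilon}\le\cR\le Cn$.
\end{theorem}

The case $r=0$ includes networks of fixed density. In the setting of Theorem~\ref{thm:phase}(a), the theorem shows that tightening the tangent bound to the exact expectation costs a polynomial factor. The last result gives a choice of $\alpha$ that requires no knowledge of $r$, $\nu$ or the sparsity levels.

\begin{theorem}[Adaptation below power one half]\label{thm:safe}
Suppose Assumption~\ref{as:bound} holds and $\alpha<1/2$. There are positive constants $\rho_0,C_0,C$, depending only on $\alpha,d,R$, such that if $C_0\En/n^2\le\rho\le\rho_0$, then with probability at least $1-2/n$,
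\[
\cR+\cK\le C\En .
\]
\end{theorem}

Here the positions may be degenerate, $p$ is arbitrary, and the average degree may tend to zero. The lower bound on $\rho$ is, up to a constant, the sparsity condition imposed by \citet{zhaoniu} on the exact posterior. By Theorem~\ref{thm:exact}, the value $1/2$ cannot be increased.

\section{Discussions}\label{sec:disc}

The results describe near-global optima of the variational objective. They do not show that coordinate ascent reaches such an optimum. In particular, a run that stops at a local optimum may avoid the overfitting found in the lower bounds. The stochastic algorithm of \citet{zhaoniu} uses a different family and is not covered. We also leave open the boundary $\nu=1+\omega$, growing $d$, and the case $\alpha\ge1/2$ with bounded or vanishing average degree.

\appendix
\section{Appendix}

\subsection{Derivation of the reduced objective}

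\begin{proof}[Proof of Proposition~\ref{prop:red}]
We have $g(y)=y/2+f(y^2)$ with $f$ concave, and the tangent bound replaces $f$ by a tangent line. The best tangent point for the pair $(i,j)$ is $\bar\eta_{ij}^2+V_{ij}$, which gives the first two terms of \eqref{eq:F}. The factors for $\beta,x_i,b_j$ now enter only through two moments and their entropies, so they are optimally Gaussian.

For a scale $\lambda$ with auxiliary variable $v$, the pair $(w,a)=(\lambda^{-2},1/v)$ has prior density proportional to $w^{-1/2}e^{-a(1+w)}$. Suppose $\lambda$ multiplies $L$ Gaussian coordinates, so that $L=d$ for a local scale and $L=nd$ or $pd$ for a global one. Apart from the Gaussian quadratic forms, this pair contributes
\[
\E\log q(w)-\tfrac{L-1}2\E\log w+\E\log q(a)+\bar a(1+\bar w)
\]
to the negative ELBO, where bars denote means. For fixed means, the minimizing factors are Gamma with shapes $(L+1)/2$ and $1$. Up to a constant, the value is $-\frac{L+1}2\log\bar w-\log\bar a+\bar a(1+\bar w)$. Minimizing over $\bar a$ leaves $-\frac L2\log\bar w+\psi(1/\bar w)$, again up to a constant. The terms $-\frac L2\log\bar w$ add up to $\frac d2(\sum_i\log\gamma_i+\sum_j\log\delta_j)$. Combining them with the Gaussian entropies and quadratic forms gives $Q$.
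\end{proof}

The remaining proofs share the following notation. Let $W=Y-\E Y$ and $\cP=\alpha J+Q\ge0$. For $\theta>0$, define
\begin{gather*}
\Lambda(H)=\log\E e^{\langle W,H\rangle}=\sum_{i<j}\{g(\eta^*_{ij}+H_{ij})-g(\eta_{ij}^*)-g'(\eta_{ij}^*)H_{ij}\},\\
G_\theta(H)=\theta\langle W,H\rangle-\Lambda(\theta H),\qquad \cD_\theta(H)=\Lambda(H)-\Lambda(\theta H)/\theta .
\end{gather*}
Then $\E e^{G_\theta(H)}=1$ for each fixed $H$, and
\begin{equation}\label{eq:split}
F=-\alpha G_1(H)+\cP=\alpha\cD_\theta(H)-\frac\alpha\theta G_\theta(H)+\cP,\qquad \cK\le\Lambda(H)+J .
\end{equation}
Lemma~\ref{lem:base} gives $F(\hat q)\le C\En$. For the tangent objective, we may assume that $v_\beta,\Sigma_1,\dots,\Sigma_n$ minimize $F$ given the other parameters. Indeed, making this replacement leaves $H$ unchanged and lowers $\cP$ by at most $\En$. Lemma~\ref{lem:var} then applies.

\subsection{Proof of Theorem~\ref{thm:phase}(a)}\label{sec:upper}

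Work on the event of Lemma~\ref{lem:local}. There $H$ has bounded entries and $\cR+\cP\le Cn$. Put $k=1+\lceil\cP\rceil$ and write $k=n^{1-t}$, so that $-o(1)\le t\le1$. The condition $\nu<1+\omega$ is used only in the last step.

\textbf{A blockwise lower bound on the penalty.}
We have $\|H\|_F^2\le Cn/\rho=o(n^2)$. Centering the rows and columns of $H$ removes the intercept. Weyl's inequality and Assumption~\ref{as:scale} then give $\sum_j\mu_j\mu_j'\succeq(c_0-o(1))nI_d$. Hence $\sum_{i<j}V_{ij}\ge cn\sum_i\tr\Sigma_i$. Since $|\bar\eta_{ij}|\le C\log n$, Lemma~\ref{lem:var} yields
\[
\alpha J\ge\frac D2\sum_i\tr\Sigma_i,\qquad D=\frac{cn}{\log n}.
\]
Minimizing $\kk(u,\Sigma,\gamma)+\frac D2\tr\Sigma+\psi(\gamma/\kappa)$ over $\Sigma$ gives
\begin{equation}\label{eq:phi}
\varphi_D(u,\gamma,\kappa)=\frac{\|u\|^2}{2\gamma}+\frac d2\log(1+D\gamma)+\psi(\gamma/\kappa).
\end{equation}
In particular, $\sum_i\log(1+D\gamma_i)\le2k\le Cn$. So all but $c_0n/2$ nodes satisfy $D\gamma_i\le Ck/n$. By Assumption~\ref{as:design}, for every $j$,
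\[
\sum_i\frac{z_{ij}^2}{\gamma_i}\ge\Omega:=\frac{cn^2D}k=n^{2+t+o(1)} .
\]
Minimizing over the $S_j$ in the same way, we obtain
\begin{equation}\label{eq:blocks}
\cP\ge\sum_i\varphi_D(u_i,\gamma_i,\kappa_x)+\sum_j\varphi_\Omega(m_j,\delta_j,\kappa_b).
\end{equation}
Lemma~\ref{lem:phi}(iii) now gives
\begin{equation}\label{eq:kappa}
D\kappa_x\le Ck/n,\qquad \Omega\kappa_b\le Ck/p\quad\text{if }p\ge k .
\end{equation}

\textbf{Small and large blocks.}
Call each $u_i$ and each $m_j$ a block, and write $\varphi$ for its term in \eqref{eq:blocks}. Node blocks have $N=n$ and mesh $\Delta_x=(n\rho)^{-1/2}$. Covariate blocks have $N=p$ and mesh $\Delta_b=(n\sqrt\rho\log n)^{-1}$. Let $A$ be the norm of a block divided by its mesh. Assumption~\ref{as:bound} gives $A\le n^C$. Call the block \emph{large} if $A\ge1/\log n$, and \emph{small} otherwise.

We have $D\Delta_x^2=n^{r+o(1)}$ and $\Omega\Delta_b^2=n^{r+t+o(1)}$. So Lemma~\ref{lem:phi}(i) gives $\varphi\ge\frac12\log(1+An^{r/3})$ for every block. This bound is increasing and concave in $A$, and therefore
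\begin{equation}\label{eq:count}
\#\{\text{large blocks}\}\le\frac{Ck}{\log n},\qquad \sum_{\text{small}}A\le\frac{Ck}{\log^2n}.
\end{equation}

\textbf{A bound on the fitted noise.}
We claim that for every fixed $\theta>0$, with probability tending to one,
\begin{equation}\label{eq:key}
G_\theta(H)\le\sum_{\text{large}}\mathcal C+o(k)+C\log n,\qquad \mathcal C:=\log_+(N/k)+d\log_+A .
\end{equation}

Consider grid points $(\tilde\beta,\tilde u_i,\tilde m_j)$ with $\tilde\beta\in n^{-1}\mathbb Z$ and $|\tilde\beta-\beta^*|\le11R^2$, in which each block is its mesh times some $y\in\mathbb Z^d$ with $\|y\|\le n^C$. Let $\tilde H$ be the log-odds error of the intercept $\tilde\beta$ and the positions $\tilde M'z_i+\tilde u_i$.

For each integer $1\le K\le Cn$, define a product sub-probability $e^{-L_K}$ on the grid as follows. The intercept is uniform. With $\pi_N=\min\{1/2,K/(N\log n)\}$, a block has weight $1-\pi_N$ at $y=0$ and weight $\pi_N\|y\|^{-d}/(C\log n)$ at $y\ne0$. By Markov's inequality and a union bound, with probability tending to one,
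\begin{equation}\label{eq:union}
G_\theta(\tilde H)\le L_K+3\log n\qquad\text{for all $K$ and all grid points.}
\end{equation}

Round $\mu_\beta$ and every scalar coordinate of every block to an adjacent grid value, independently and without bias. Write $\tilde\E$ for expectation over this rounding. In mesh units, a block has mean squared rounding error at most $C\min(1,A)$, and it is nonzero after rounding with probability at most $\sqrt dA$. A nonzero block adds at most $C\log n$ to $L_k$, and a large block adds at most $\mathcal C+C\log\log n$. The weights $1-\pi_N$ contribute at most $4k/\log n$. By \eqref{eq:count},
\begin{equation}\label{eq:code}
\tilde\E L_k\le\sum_{\text{large}}\mathcal C+o(k)+C\log n .
\end{equation}

Write the rounded positions as $\mu_i+\zeta_i$. They satisfy $\tilde\E\zeta_i=0$, and \eqref{eq:count} gives
\[
\sum_i\tilde\E\|\zeta_i\|^2\le C(\Delta_x^2+n\Delta_b^2\log^2n)\frac k{\log n}\le\frac{Ck}{n\rho\log n}.
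\]
Each coordinate of $\zeta_i$ is a sum of independent terms bounded by $(n\rho)^{-1/2}$, with total variance at most $C/(n\rho)$. By Bernstein's inequality, all these coordinates lie in $[-1,1]$ except with probability $2nd\,e^{-c\sqrt{n\rho}}$.

Now expand $G_\theta(\tilde H)$ around $H$. The expected linear term is
\[
\theta\sum_{i<j}\{Y_{ij}-g'(\eta_{ij}^*+\theta H_{ij})\}\,\tilde\E\zeta_i'\zeta_j .
\]
The matrix in braces, with zero diagonal, has operator norm at most $Cn\rho$. This term is therefore $O(k/\log n)$. When all coordinates of the $\zeta_i$ lie in $[-1,1]$, we have $g''\le C\rho$ along the expansion, and the remainder is at most $C\rho(1+n\sum_i\|\zeta_i\|^2)$. Otherwise the remainder is at most $n^C$, and this event has superpolynomially small probability. Thus
\[
\tilde\E G_\theta(\tilde H)\ge G_\theta(H)-C(1+k/\log n).
\]
Averaging \eqref{eq:union} with $K=k$ and using \eqref{eq:code} proves \eqref{eq:key}.

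Since $\mathcal C\le C\log n$, \eqref{eq:count} and \eqref{eq:key} also give
\begin{equation}\label{eq:crude}
G_\theta(H)\le C_1k+C\log n,
\end{equation}
where $C_1$ does not depend on $\theta$.

\textbf{Comparing the two costs.}
Apply Lemma~\ref{lem:phi}(ii) and \eqref{eq:kappa} to a large block. The term $\log_+A$ has coefficient at least $d$ in $\varphi$, and $\alpha d\le d$ in $\alpha\mathcal C$. Hence, uniformly over large blocks,
\[
\frac{2(\varphi-\alpha\mathcal C)}{\log n}+o(1)\ge
\begin{cases}
(d+1)r-(2\alpha-1)t,&\text{for a node},\\
(d+1)(r+t)-(2\alpha-1)(\nu-1+t),&\text{for a covariate, if }p\ge k,\\
dr,&\text{for a covariate, if }p<k .
\end{cases}
\]

Suppose first that $t\le\omega-\epsilon/2$. If $\alpha\le1/2$, each line is at least $dr-o(1)$. If $\alpha>1/2$, the first line is at least $(2\alpha-1)\epsilon/2$, and the second is at least $(2\alpha-1)(1+\omega-\nu)-o(1)$. So in all cases $\varphi-\alpha\mathcal C\ge c\log n$. It follows that $\varphi\ge(1+c_2)\alpha\mathcal C$ for a constant $c_2>0$. Fix $\theta\in(1/(1+c_2),1)$. Then \eqref{eq:split}, \eqref{eq:blocks} and \eqref{eq:key} give
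\[
C\En\ge F(\hat q)\ge\alpha\cD_\theta(H)+c\cP-C\log n .
\]

If instead $t>\omega-\epsilon/2$, then $k\le n^{1-\omega+\epsilon/2}$, and \eqref{eq:split} and \eqref{eq:crude} give $\cD_\theta(H)+\cP\le C(\En+k)$.

In either case, Lemma~\ref{lem:curv}(ii) and the bound on $\cK$ in \eqref{eq:split} complete the proof. \qed

\subsection{Proof of Theorem~\ref{thm:phase}(b), (c) and Theorem~\ref{thm:exact}}

\textbf{A low objective forces a large error.}
In the setting of Theorem~\ref{thm:phase}, use \eqref{eq:crude} with $\theta=C_1$ in \eqref{eq:split}. As $\cD_\theta(H)\ge-\Lambda(\theta H)/\theta\ge-C\cR$, we obtain
\begin{equation}\label{eq:convert}
F(\hat q)\ge-C\cR-C\log n .
\end{equation}
In (c) this is applied conditionally on $Z$, which satisfies Assumption~\ref{as:design} with probability tending to one. It remains to construct distributions with very negative objective. Below, $k$ and $t$ are parameters of these constructions.

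\textbf{The gain from a perturbation.}
Let $w$ be the first column of $X^*$, let $e_1$ be the first unit vector of $\mathbb R^d$, and put $\xi=Ww$ and $\cI=\mathrm{Cov}(\xi)$. Assumptions~\ref{as:bound} and~\ref{as:scale} give
\[
\cI_{ii}\asymp n\rho,\qquad |\cI_{ij}|\le C\rho\quad(i\ne j),\qquad \|\cI\|\le Cn\rho .
\]
Take $\mu_\beta=\beta^*$ and $\mu_i=x_i^*+h_ie_1$, with $\|h\|_\infty=o(1)$. Then $H_{ij}=h_iw_j+w_ih_j+h_ih_j$ and $\langle W,H\rangle=h'\xi+h'Wh/2$. Also $|(\log g'')'|\le1$, so
\[
\Lambda(H)\le\frac{1+o(1)}2\sum_{i<j}g''(\eta_{ij}^*)H_{ij}^2=\frac12h'\cI h+o(n\rho\|h\|^2).
\]
On the event $\|W\|\le C\sqrt{n\rho}$ of Lemma~\ref{lem:local}, uniformly over such $h$,
\begin{equation}\label{eq:gain}
G_1(H)\ge h'\xi-\tfrac12h'\cI h-o(n\rho\|h\|^2).
\end{equation}

\textbf{False mismatched nodes.}
Fix $t\in(0,1)$ and put $L=t\log n$. We use Kolmogorov's converse exponential inequality \citep[Theorem 5.2.2]{stout}. For a sum of independent centered variables, each bounded by a constant, with total variance $v$, it says that the probability of exceeding $x\sqrt v$ is at least $e^{-(1+o(1))x^2/2}$ when $x\to\infty$ and $x=o(\sqrt v)$. Thus
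\[
\Pr(\xi_i\ge\sqrt{2L\cI_{ii}})\ge n^{-t-o(1)}.
\]
At least $n/2$ nodes are matched. By Lemma~\ref{lem:read} and Chebyshev's inequality, with probability tending to one there is a set $T$ of $k=n^{1-t+o(1)}$ matched nodes satisfying this inequality.

Set $h_i=\sqrt{2L/\cI_{ii}}$ on $T$ and $h_i=0$ elsewhere. Then $h'\xi\ge2kL$, $n\rho\|h\|^2\le CkL$, and
\[
h'\cI h\le2kL+C\rho\|h\|_1^2=(2+o(1))kL .
\]
Hence \eqref{eq:gain} gives $G_1(H)\ge(1-o(1))kL$.

Let $\varrho=1$ for the tangent objective and $\varrho=\rho$ for the exact-likelihood objective. Start from $q^\circ$ of Lemma~\ref{lem:base}, with $\kappa_x=k/(n^2\varrho)$ and $\kappa_b=\kappa_x/(1+\|Z\|_F^2)$. For $i\in T$, change the parameters to
\[
\mu_i=x_i^*+h_ie_1,\qquad \gamma_i=h_i^2,\qquad \Sigma_i=(n\varrho)^{-1}I_d .
\]
We have $J_{ij}\le V_{ij}/8$. All covariances are $o(1)$, so with $\zeta=\beta+x_i'x_j-\bar\eta_{ij}$ we also have $J^{\rm ex}_{ij}\le e^{\bar\eta_{ij}}\E_q(\zeta^2e^{|\zeta|})\le C\rho V_{ij}$. In both cases the variance term of the objective is at most $C\varrho(1+n\sum_i\tr\Sigma_i)\le Ck$. By \eqref{eq:block}, each node of $T$ adds at most
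\[
\tfrac12\log(n/k)+\tfrac{d+1}2\log(\varrho/\rho)+o(\log n)
\]
to $Q$. Consequently,
\begin{equation}\label{eq:nodes}
F(\hat q)\le-\frac k2\bigl\{(2\alpha-1)t\log n-(d+1)\log(\varrho/\rho)-o(\log n)\bigr\}+C\En .
\end{equation}

For Theorem~\ref{thm:phase}(b), take $\varrho=1$ and $\omega<t<\omega+\min(c_1,\epsilon)$. Note that $\omega+c_1\le1$. Then \eqref{eq:nodes} gives $F(\hat q)\le-n^{1-t+o(1)}$, and \eqref{eq:convert} finishes the proof.

For Theorem~\ref{thm:exact}, we have $\log(\varrho/\rho)=o(\log n)$. So $F(\hat q)\le-n^{1-t+o(1)}$ for every $0<t<c_1$. Lemma~\ref{lem:local} gives $n^{1-2t-o(1)}\le\cR\le Cn$, and $t$ is arbitrarily small.

\textbf{False covariates.}
For Theorem~\ref{thm:phase}(c), put $L=\log(p/n)\asymp\log n$ and $k=\lfloor\varepsilon n/L\rfloor$, where $\varepsilon>0$ is a small constant. Since $\E\xi_i^4\le C(n\rho)^2$, Lemma~\ref{lem:read} gives $\|\xi\|^2=(1+o(1))\tr\cI\asymp n^2\rho$ with probability tending to one. Bernstein's inequality similarly gives $\|\xi\|_\infty\le C\sqrt{n\rho\log n}$.

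Given $Y$, the projections $\chi_j=z_{\cdot j}'\xi/\|\xi\|$ of the Gaussian columns are independent standard normal variables. The expected number in $[\sqrt{2L},\sqrt{2L}+1]$ is at least $cn/\sqrt L$, which is much larger than $k$. With probability tending to one we can choose a set $T$ of $k$ such columns, using only the $\chi_j$. Then
\[
\sum_{j\in T}z_{\cdot j}=\chi\frac\xi{\|\xi\|}+\sqrt k\,\zeta,\qquad k\sqrt{2L}\le\chi\le2k\sqrt{2L},
\]
where, given $Y$ and the $\chi_j$, the vector $\zeta$ is standard Gaussian on $\xi^\perp$. With probability tending to one,
\[
\zeta'\cI\zeta\le(1+o(1))\tr\cI,\qquad \|\zeta\|^2\le2n,\qquad \|\zeta\|_\infty\le2\sqrt{\log n}.
\]
Let $a=\sqrt{2L}/\|\xi\|$ and $h=a\sum_{j\in T}z_{\cdot j}$. The preceding bounds give
\begin{gather*}
h'\xi\ge2kL,\qquad (h'\cI h)^{1/2}\le\sqrt{2kL}\,\{1+C\sqrt\varepsilon+o(1)\},\\
n\rho\|h\|^2\le CkL,\qquad \|h\|_\infty\le C\sqrt{\log n/(n\rho)} .
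\end{gather*}
Hence $G_1(H)\ge(1-C\sqrt\varepsilon)kL$ by \eqref{eq:gain}.

Start from $q^\circ$ with $\kappa_x=k/n^2$ and $\kappa_b=k\kappa_x/\|Z\|_F^2=n^{-1-\nu+o(1)}$. Set $\mu_i=x_i^*+h_ie_1$ for all $i$. For $j\in T$, set
\[
m_j=ae_1,\qquad \delta_j=a^2=n^{r-2+o(1)},\qquad S_j=\kappa_x\|z_{\cdot j}\|^{-2}I_d=n^{-2+o(1)}I_d .
\]
The residuals $u_i$ are unchanged. The term $J$ and the double sum in $Q$ are $O(k)$. By \eqref{eq:block}, each column of $T$ adds at most $\frac12\{\nu-1+(d+1)r+o(1)\}\log n$ to $Q$. Therefore
\[
F(\hat q)\le-\frac{k\log n}2\bigl\{(2\alpha-1)(\nu-1)-(d+1)r-C\sqrt\varepsilon-o(1)\bigr\}+C\En\le-cn
\]
for small $\varepsilon$, because $\nu>1+\omega$. Now \eqref{eq:convert} gives the lower bound in (c), and Lemma~\ref{lem:local} gives the upper bound. \qed

\subsection{Proof of Theorem~\ref{thm:safe}}

Fix $2<\Gamma<1/\alpha$ and $\Gamma\alpha<\theta<1$. Let $L_0\ge1$ be a large constant, chosen below independently of $\rho_0$ and $C_0$. We may assume $\rho_0\le e^{-R^2}$, so that all $\eta_{ij}^*\le0$.

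\textbf{The fitted network is sparse.}
Let $n_e$ be the number of edges. By a Chernoff bound, $n_e\le Cn^2\rho$ with probability at least $1-1/n$. Suppose some $\bar\eta_{ij}>-L_0$. Then all of them exceed $-L_0-8R^2$. With $c_3=g(-L_0-8R^2)$,
\[
\ell(\eta^*)-\ell(\bar\eta)\ge c_3\Bigl\{\binom n2-n_e\Bigr\}-Cn^2\rho-n_e(|\beta^*|+R^2)\ge\frac{c_3n^2}4
\]
when $\rho_0$ is small. For large $C_0$, this contradicts $F(\hat q)\le C\En$. So all $\bar\eta_{ij}\le-L_0$.

\textbf{Change of prior.}
Take $\Pi^\dagger$ and $q^\dagger$ from Lemma~\ref{lem:prior}, applied to $\hat q$, and write $\eta_{ij}=\beta+x_i'x_j$. By Markov's inequality, $\int e^{G_\theta(\eta-\eta^*)}d\Pi^\dagger\le n$ with probability at least $1-1/n$. On this event the Donsker--Varadhan inequality gives
\begin{equation}\label{eq:pac}
\E_{q^\dagger}G_\theta(\eta-\eta^*)\le\Gamma Q+C\log n .
\end{equation}

Fix a pair $i<j$, and put $L=-\bar\eta_{ij}$ and $\zeta=\eta_{ij}-\bar\eta_{ij}$. Under $q^\dagger$,
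\[
\zeta=(\beta-\mu_\beta)+\sqrt{T_i}\,\mu_j'\chi_i+\sqrt{T_j}\,\mu_i'\chi_j+\sqrt{T_iT_j}\,\chi_i'\chi_j .
\]
Thus $\zeta$ is centered, and Gaussian moment bounds give $\E|\zeta|^{2+2\varepsilon}\le CV_{ij}^{1+\varepsilon}$. Let $\mathrm{Rem}_{ij}$ be the remainder in the first-order expansion of $g$ at $\eta^*_{ij}+\theta H_{ij}\le-\theta L$, with increment $\theta\zeta$. It is at most $e^{-\theta L/2}\zeta^2$ when $|\zeta|\le L/2$, and it is always at most $|\zeta|$. Lemma~\ref{lem:var} gives $V_{ij}\le CL$ and $V_{ij}/L\le CJ_{ij}$. Therefore
\[
\E\,\mathrm{Rem}_{ij}\le CV_{ij}\bigl(e^{-\theta L/2}+V_{ij}^\varepsilon L^{-1-2\varepsilon}\bigr)
\le CJ_{ij}\bigl(Le^{-\theta L/2}+L^{-\varepsilon}\bigr)\le\frac\theta2J_{ij},
\]
once $L_0$ is large enough.

\textbf{Conclusion.}
The left side of \eqref{eq:pac} equals $G_\theta(H)-\sum_{i<j}\E\,\mathrm{Rem}_{ij}$. Substituting into \eqref{eq:split},
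\[
C\En\ge F(\hat q)\ge\alpha\cD_\theta(H)+\frac\alpha2J+\Bigl(1-\frac{\Gamma\alpha}\theta\Bigr)Q-C\log n .
\]
For large $C_0$, this excludes case (i) of Lemma~\ref{lem:curv}. Case (ii) and \eqref{eq:split} then give $\cR+\cK\le C\En$. \qed

\subsection{Additional lemmas}

The formula for the Gaussian divergence gives, whenever $\max(\|u\|^2,v,\kappa)\le\gamma$,
\begin{equation}\label{eq:block}
\kk(u,vI_d,\gamma)+\psi(\gamma/\kappa)\le\tfrac12+\tfrac d2\log(\gamma/v)+\tfrac12\log(\gamma/\kappa).
\end{equation}

\begin{lemma}[Baseline distribution]\label{lem:base}
Under Assumption~\ref{as:bound}, let $(np)^{-C}\le\kappa_x,\kappa_b\le1$. Define $q^\circ$ by the means $(\beta^*,X^*,B^*)$ and by $v_\beta=n^{-2}$, $\Sigma_i=\kappa_xI_d$, $S_j=\kappa_bI_d$. Put $\gamma_i=\kappa_x$ if $u_i^*=0$, and $\gamma_i=1+\|u_i^*\|^2$ otherwise. Put $\delta_j=\kappa_b$ if $b_j^*=0$, and $\delta_j=1+\|b_j^*\|^2$ otherwise. Then
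\[
Q\le C(\En+\|Z\|_F^2\kappa_b/\kappa_x),\qquad J\le C(1+n^2\kappa_x).
\]
In particular, $\inf F\le C\En$ for both objectives.
\end{lemma}

\begin{proof}
A zero block has $\kk=\psi=0$. By \eqref{eq:block}, a nonzero block costs $O(\log(np))$, as do the intercept and the two global scales. The double sum in $Q$ is at most $d\|Z\|_F^2\kappa_b/(2\kappa_x)$. The bound on $J$ follows from $f'\le1/8$. For the last claim, note that $H=0$, and take $\kappa_x=n^{-2}$ and $\kappa_b=\kappa_x/(1+\|Z\|_F^2)$.
\end{proof}

\begin{lemma}[Optimized variances]\label{lem:var}
For the tangent objective with the other parameters fixed, $F$ has a minimizer in $(v_\beta,\Sigma_1,\dots,\Sigma_n)$. At that minimizer,
\[
V_{ij}\le C(1+|\bar\eta_{ij}|),\qquad J_{ij}\ge cV_{ij}/(1+|\bar\eta_{ij}|).
\]
\end{lemma}

\begin{proof}
A minimizer exists because $J\ge0$ and the Gaussian divergences are coercive on the positive definite cone. Write $f'_{ij}=f'(\bar\eta_{ij}^2+V_{ij})$. Differentiating along a rescaling of $\Sigma_i$ gives
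\[
\alpha\sum_{j\ne i}f'_{ij}\tr\{\Sigma_i(\Sigma_j+\mu_j\mu_j')\}=\frac d2-\frac{\tr\Sigma_i}{2\gamma_i}\le\frac d2 .
\]
In the same way, $\alpha f'_{ij}v_\beta\le1/2$. Hence $f'_{ij}V_{ij}\le(2d+1)/(2\alpha)$. Since $\tanh x\ge x/(1+x)$,
\[
f'(y)=\frac{\tanh(\sqrt y/2)}{4\sqrt y}\ge\frac1{8+4\sqrt y}.
\]
This gives the first bound. The second follows because $J_{ij}\ge f'_{ij}V_{ij}$ by concavity.
\end{proof}

\begin{lemma}[Curvature]\label{lem:curv}
Under Assumption~\ref{as:bound}, fix $\theta\in(0,1)$ and $\theta'>0$.
\begin{enumerate}
\item[(i)] If $|\mu_\beta-\beta^*|\ge10R^2$, then $\cD_\theta(H)\ge cn^2\rho$ and $\Lambda(H)\ge cn\rho\|H\|_F\ge cn^2\rho$.
\item[(ii)] Otherwise $\max_{i,j}|H_{ij}|\le15R^2$, $c\cR-C\le\cD_\theta(H)\le\Lambda(H)$ and $\Lambda(\theta'H)\le C\cR$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every $H_{ij}$ is within $5R^2$ of $\mu_\beta-\beta^*$, and $g''(\eta^*_{ij}+y)\asymp\rho$ for bounded $y$. By convexity, the $(i,j)$ term of $\Lambda$ is at least $c\rho\min(H_{ij}^2,|H_{ij}|)$. The $(i,j)$ term of $\cD_\theta$ is
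\[
\int_0^{H_{ij}}\{g'(\eta_{ij}^*+y)-g'(\eta_{ij}^*+\theta y)\}\,dy\ge c\rho\min(H_{ij}^2,1).
\]
This proves (i), and it proves (ii) apart from the diagonal of $H$. In case (ii), $H$ has bounded entries and rank at most $2d+1$. So $\sum_iH_{ii}^2\le C\|H\|_*\le C\|H\|_F$, and hence $\|H\|_F^2\le4\sum_{i<j}H_{ij}^2+C$.
\end{proof}

\begin{lemma}[Localization]\label{lem:local}
Suppose Assumptions~\ref{as:bound} and~\ref{as:scale} hold and $\En\le n$. With probability tending to one, $\|W\|\le C\sqrt{n\rho}$. On this event, for either objective, $\hat q$ is in case (ii) of Lemma~\ref{lem:curv} and satisfies
\[
\cR+\cP\le Cn,\qquad F(\hat q)\ge-C\sqrt{n\cR}.
\]
\end{lemma}

\begin{proof}
Theorem 5.2 of \citet{leirinaldo} gives $\|Y-\E Y\|\le C\sqrt v$ with probability tending to one whenever $v\ge\max(\log n,\ n\max_{i,j}\E Y_{ij})$. This proves the first claim. The rank bound on $H$ then gives
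\[
|\langle W,H\rangle|\le C\sqrt{n\rho}\,\|H\|_F=C\sqrt{n\cR}.
\]
Therefore $Cn\ge F(\hat q)\ge\alpha\Lambda(H)+\cP-C\sqrt{n\cR}$. Since $n\rho\to\infty$, case (i) of Lemma~\ref{lem:curv} is impossible. Case (ii) gives the stated bounds.
\end{proof}

\begin{lemma}[Penalty of one block]\label{lem:phi}
Let $\varphi=\varphi_D(u,\gamma,\kappa)$ be as in \eqref{eq:phi}, and let $y=\sqrt D\|u\|$. Then:
\begin{enumerate}
\item[(i)] $\varphi\ge\frac12\log(1+y)$;
\item[(ii)] $\varphi\ge d\log y-C$ and $\varphi\ge(d+1)\log y-\frac12\log(D\kappa)-C$;
\item[(iii)] $\varphi\ge c\log(1+D\kappa)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $v=D\gamma$, so that $\varphi=y^2/(2v)+\frac d2\log(1+v)+\psi\{v/(D\kappa)\}$. For (i), use the second term if $v\ge y$ and the first term otherwise. For (ii), use $\log(1+v)\ge\log v$ together with either $\psi\ge0$ or $\psi(x)\ge\frac12\log x-\log2$, and minimize over $v$. For (iii), if $\gamma\ge\kappa/2$, then $\log(1+D\kappa)\le2\log(1+v)$. Otherwise $\log(1+D\kappa)\le\log(1+v)+\log(\kappa/\gamma)$, and $\log(\kappa/\gamma)\le C\psi(\gamma/\kappa)$.
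\end{proof}

\begin{lemma}[Sums of node statistics]\label{lem:read}
If each $f_i$ depends only on the dyads containing node $i$, then $\Var(\sum_if_i)\le2\sum_i\Var f_i$.
\end{lemma}

\begin{proof}
Expand each $f_i$ in its orthogonal Hoeffding decomposition over sets of dyads. A nonempty set of dyads can occur in the expansions of at most two of the $f_i$. Apply $(x+y)^2\le2x^2+2y^2$ to each set.
\end{proof}

\begin{lemma}[An auxiliary prior of finite variance]\label{lem:prior}
For each $\Gamma>2$ there are $\varepsilon\in(0,1]$, $C>0$ and a distribution $\Pi^\dagger$ of $(\beta,X)$, depending only on $\Gamma$, $d$ and $Z$, with the following property. For every $q$ there is a distribution $q^\dagger$ with
\[
\KL(q^\dagger\|\Pi^\dagger)\le\Gamma Q+C,
\]
under which $\beta\sim q(\beta)$ and $x_i=\mu_i+\sqrt{T_i}\chi_i$. Here $\chi_i\sim\cN(0,\Sigma_i)$, $\E T_i^{1+\varepsilon}\le C$, and all of $\beta,T_i,\chi_i$ are independent.
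\end{lemma}

\begin{proof}
Choose $1<a<\Gamma/2$ and $\varepsilon=\min\{1,(a-1)/2\}$. Let $\varpi(l)\propto2^{-a|l|}$ be a probability on $\mathbb Z$. For $y>0$, let $\varpi_y$ be the point mass at $\lfloor\log_2y\rfloor$ if $-\log\varpi(\lfloor\log_2y\rfloor)\le\Gamma\psi(y)$, and let $\varpi_y=\varpi$ otherwise. In both cases $\KL(\varpi_y\|\varpi)\le\Gamma\psi(y)$. Since $a<\Gamma/2$, the second case occurs only for $y$ in a fixed compact subset of $(0,\infty)$.

Given $\gamma$ and $\kappa$, draw $l\sim\varpi_{\gamma/\kappa}$ and put $U=2^{\lfloor\log_2\kappa\rfloor+l}/\gamma$. Since $a>1+\varepsilon$, there is a constant $C_2\ge1$, free of $\gamma$ and $\kappa$, that bounds $\E U^{-1}$, $\E U$ and $\E U^{1+\varepsilon}$.

We define both distributions on an extended space; taking marginals can only decrease their divergence. Under $\Pi^\dagger$, the integers $l^x,l^b,l_i^x,l_j^b$ are independent with law $\varpi$, and
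\[
\beta\sim\cN(0,\log n),\qquad b_j\sim\cN(0,C_22^{l^b+l_j^b}I_d),\qquad x_i\sim\cN(B'z_i,C_2^32^{l^x+l_i^x}I_d).
\]
Under $q^\dagger$, set $l^x=\lfloor\log_2\kappa_x\rfloor$ and $l^b=\lfloor\log_2\kappa_b\rfloor$, and draw $l_i^x\sim\varpi_{\gamma_i/\kappa_x}$ and $l_j^b\sim\varpi_{\delta_j/\kappa_b}$ independently. Put
\[
T_i=C_2^32^{l^x+l_i^x}/\gamma_i,\qquad T_j^b=C_22^{l^b+l_j^b}/\delta_j .
\]
Then draw $\beta\sim q(\beta)$, $x_i\sim\cN(\mu_i,T_i\Sigma_i)$ and $b_j\sim\cN(m_j,T_j^bS_j)$ independently. By construction,
\[
\E(T_j^b)^{-1}\le1,\qquad \E T_j^b\le C_2^2,\qquad \E T_i^{-1}\le C_2^{-2}.
\]

The integer variables contribute to the divergence at most $\Gamma$ times the sum of the $\psi$ terms in $Q$, plus a constant. Given these integers, the $b_j$ and $x_i$ contribute
\[
\sum_j\Bigl\{\kk(0,S_j,\delta_j)+\frac{\|m_j\|^2}{2T_j^b\delta_j}\Bigr\}
+\sum_i\Bigl\{\kk(0,\Sigma_i,\gamma_i)+\frac{\|u_i\|^2+\sum_jz_{ij}^2T_j^b\tr S_j}{2T_i\gamma_i}\Bigr\}.
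\]
By independence and the three moment bounds, the expectation of this expression is at most the sum of the corresponding terms of $Q$. The contribution of $\beta$ is the same as in $Q$, and the chain rule completes the proof.
\end{proof}

\end{document}
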